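# Calibrated Bayesian Confidence Intervals for Deep RKHS Superposition Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Smoothing splines come with Bayesian intervals whose frequentist coverage is well understood. We establish such coverage for Wahkon networks, which compose univariate functions from a reproducing kernel Hilbert space (RKHS). The results hold for every fixed depth, width and input dimension, and the hidden layers need not be identifiable.

Under the deep Gaussian-process prior with Matérn links of order $\alpha>3/2$, the intervals "posterior mean $\pm\,z$ posterior standard deviations" have the univariate length $n^{-\alpha/(2\alpha+1)}$. Without inflation, they attain at least nominal coverage on the set where the regression function is not flat, apart from a subset of vanishing measure. This holds for every function in the model, for almost every $\alpha$, outside a set of sample sizes of logarithmic density zero. Adding a degrees-of-freedom term to the penalized criterion removes both exceptions. The resulting estimator has calibrated closed-form intervals for every $\alpha$, and its studentized errors are asymptotically standard normal across the design points.

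## 1 Introduction

Wahba (1983) used the Gaussian-process (GP) interpretation of a smoothing spline to attach intervals to the fitted curve. Chen, Zhong and Ma (2026) recently carried that interpretation to a deep model, the Wahkon network, in which every edge holds a learned univariate function with a GP prior. Calibrated uncertainty is one of their main motivations, but their theory concerns point estimation. They leave open how to propagate uncertainty through the layers, and they warn that tractable approximations may understate it.

The difficulty is the learned representation. Many different networks compute the same function, and hidden units can be idle or duplicated. There is then no distinguished true parameter around which to expand the likelihood. The effective number of parameters also varies between representations, so a procedure may accept some bias in exchange for a representation that it prefers. This bias could be as large as the intervals.

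This article makes three contributions. First, we prove that the posterior is asymptotically a small mixture of ordinary GP posteriors, with an error of smaller order than its spread. Second, we prove that its pointwise intervals have at least nominal coverage. The key step controls the bias above by varying the order of the kernel, and it uses no information about the set of representations. Third, we treat the linearized Laplace intervals, which pass uncertainty through all layers at the cost of one $n\times n$ matrix inversion. After a one-term correction of the fitting criterion, they are calibrated with no exceptional orders or sample sizes.

## 2 Background and Motivation

**Wahba's intervals.** Spline intervals are usually judged by the proportion of points at which they cover the curve (Wahba, 1983; Nychka, 1988). Coverage under Gaussian priors and for spline estimators is analyzed by Knapik, van der Vaart and van Zanten (2011) and by Shang and Cheng (2013). In these settings the regression function is linear in the unknown function.

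**Deep Bayesian models.** Finocchio and Schmidt-Hieber (2023) and Castillo and Randrianarisoa (2024) prove contraction rates for deep GPs. Wang and Ročková (2020) obtain Bernstein–von Mises theorems for functionals of sparse neural networks. Franssen and Szabó (2022) split the sample, place a prior on the last layer, and prove coverage for $L^2$ balls inflated by order $\log^3n$. The preprint *Adaptive deep credible sets* (2026) also studies credible balls. We know of no earlier pointwise coverage theorem for an unmodified deep GP posterior.

**Other related works.** Monard, Nickl and Paternain (2021) and Gaudlitz and Wang (2026) prove Gaussian approximations in nonlinear models with an identifiable parameter. Horowitz and Mammen (2007) obtain univariate rates for networks with unknown links, and Bagrow (2026) bounds the degrees of freedom of penalized spline networks. Linearized Laplace intervals for neural networks go back to MacKay (1992). Our bias analysis adapts the monotonicity trick of Struwe (1988) and the convergence argument for nonlinear Tikhonov regularization (Engl, Kunisch and Neubauer, 1989).

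## 3 Intervals for the Wahkon Network

### 3.1 Network Architecture

We observe $Y_i=\eta(X_i)+\epsilon_i$ for $i\le n$, with $X_i\in[0,1]^D$. Fix layer widths $D_0=D,D_1,\dots,D_L=1$, and let $E$ be the set of links between consecutive layers. A network $\theta=(\phi_e)_{e\in E}$ places a function $\phi_e:\mathbb R\to\mathbb R$ on each link.

Let $h^\theta_e(x)$ be the value of the neuron at which $e$ starts. Each non-input neuron is the sum of $\phi_e(h_e^\theta(x))$ over its incoming links, and the output is $\eta_\theta(x)$. Let $w_e^\theta(x)$ be the derivative of the output with respect to the neuron at which $e$ ends. It is a polynomial in the numbers $\phi'_{e'}(h^\theta_{e'}(x))$. The derivative of $\theta\mapsto\eta_\theta$ in the direction $v$ is

$$T_\theta v(x)=\sum_{e\in E}w^\theta_e(x)\,v_e\big(h^\theta_e(x)\big).$$

We use the Matérn kernel

$$\mathcal K_\alpha(s,t)=\frac1{2\pi}\int e^{i\omega(s-t)}(1+\omega^2)^{-\alpha}\,d\omega,\qquad\alpha>3/2,$$

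whose RKHS is the Sobolev space $H^\alpha(\mathbb R)$. Put $\mathbb H_\alpha=(H^\alpha)^E$ and $\|\theta\|_\alpha^2=\sum_e\|\phi_e\|_{H^\alpha}^2$. For a constant $c>0$, set

$$k=(n/c)^{1/(2\alpha+1)},\qquad\lambda=k^{-2\alpha},\qquad\tau=\frac{\sigma^2}{n\lambda}=\frac{\sigma^2}{ck},$$

where $\sigma^2$ is the noise variance. These are the penalty order and prior variance prescribed by Chen et al. (2026). Note that $\sqrt\lambda\asymp n^{-\alpha/(2\alpha+1)}$.

### 3.2 Posterior Intervals

Under the prior $\Pi$, the links are independent $\mathcal{GP}(0,\tau\mathcal K_\alpha)$ processes. Their paths are $C^1$. Let $\bar\eta(x)$ and $\bar s(x)$ be the posterior mean and standard deviation of $\eta_\theta(x)$. Fix $\gamma\in(0,1)$ and let $z=\Phi^{-1}(1-\gamma/2)$, where $\Phi$ is the standard normal distribution function. The posterior interval is

$$\bar\eta(x)\pm z\,\bar s(x).\tag{1}$$

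### 3.3 Penalized Estimation and Linearized Intervals

The tangent kernel of a network is

$$\Theta(x,x')=\sum_ew_e^\theta(x)\,w_e^\theta(x')\,\mathcal K_\alpha\big(h^\theta_e(x),h^\theta_e(x')\big).$$

With $\mathbf\Theta$ its Gram matrix on the design $\mathbf X$, define

$$A_\theta=\mathbf\Theta(\mathbf\Theta+n\lambda I)^{-1},\qquad s_\theta^2(x)=\tau\big\{\Theta(x,x)-\Theta(x,\mathbf X)(\mathbf\Theta+n\lambda I)^{-1}\Theta(\mathbf X,x)\big\}.$$

Then $s_\theta^2(X_i)=\sigma^2(A_\theta)_{ii}$, which is Wahba's formula. Consider the criterion

$$\mathcal L_\rho(\theta)=\sum_i\{Y_i-\eta_\theta(X_i)\}^2+n\lambda\|\theta\|_\alpha^2+\rho\,\sigma^2\operatorname{tr}A_\theta .$$

The *original estimator* minimizes $\mathcal L_0$ over a fixed ball $\|\theta\|_\alpha\le R$. The *corrected estimator* minimizes $\mathcal L_1$ over $\|\theta\|_\alpha\le\log n$. The added term is half of Mallows' penalty, and it is constant in $\theta$ when $L=1$.

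In both cases $\hat\theta$ may be any measurable choice whose criterion is within $k/\log^2n$ of the infimum. The linearized interval is

$$\eta_{\hat\theta}(x)\pm z\,s_{\hat\theta}(x).\tag{2}$$

## 4 Asymptotic Analysis

Two assumptions are in force throughout.

**Assumption 1 (Sampling).** The $X_i$ are i.i.d. from a law $P$ whose density on $[0,1]^D$ is bounded away from zero and infinity. The $\epsilon_i$ are i.i.d. $N(0,\sigma^2)$ and independent of the design, with $\sigma>0$ known.

**Assumption 2 (Model).** For some $3/2<\underline\alpha\le\bar\alpha$, we have $\eta=\eta_{\theta_0}$ with $\theta_0\in\mathbb H_{\bar\alpha}$, and $\alpha\in[\underline\alpha,\bar\alpha]$.

The architecture may be far larger than $\eta$ requires. Let $P_n$ be the empirical design measure and $\|\cdot\|_\mu$ the $L^2(\mu)$ norm, with $\|\cdot\|_n=\|\cdot\|_{P_n}$. Put $S=\{x:\nabla\eta(x)\ne0\}$.

We call intervals $I_n(x)$ **calibrated** if, for $\mu\in\{P,P_n\}$ and every deterministic sequence of Borel sets $S_n\subset S$,

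$$\mu\{x\in S_n:\eta(x)\notin I_n(x)\}\le\gamma\,\mu(S_n)+o_P(1).\tag{3}$$

This is across-the-function coverage on every region, at both old and new points. It also gives pointwise coverage. For each $t>0$,

$$P\big\{x\in S:\ \Pr(\eta(x)\in I_n(x))<1-\gamma-t\big\}\to0,$$

as one sees by using the set in braces as $S_n$ and taking expectations in (3).

**Theorem 4.1 (Gaussian mixture approximation).** *Fix any $\alpha$ and $c$, and let $\mu\in\{P,P_n\}$. There is a deterministic family of $e^{o(k)}$ GP priors for $\eta$, with posteriors $\Gamma_a$, and there are data-dependent probability weights $\pi_a$, such that*

$$W_2\Big(\Pi(\eta_\theta\in\cdot\mid\text{data}),\ \sum_a\pi_a\Gamma_a\Big)=o_P(\sqrt\lambda).$$

*Here $W_2$ is the Wasserstein distance over $L^2(\mu)$. Moreover, for a constant $C$,*

$$\|\bar\eta-\eta\|_\mu+\|\bar s\|_\mu=O_P(\sqrt\lambda),\qquad\big\|\big(C^{-1}\sqrt\lambda\,|\nabla\eta|-\bar s\big)_+\big\|_\mu=o_P(\sqrt\lambda).$$

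Call a set $N$ of sample sizes *thin* if $\sum_{n\in N,\,n\ge2}1/(n\log n)<\infty$. Thin sets have logarithmic density zero. Call $\eta$ *transversal* if, in every $\theta\in\mathbb H_\alpha$ representing it, the gradients of any two distinct input or hidden neurons are linearly independent almost everywhere.

**Theorem 4.2 (Coverage of the posterior).** *Fix any architecture, any $\eta$ satisfying Assumption 2, and any $c>0$.*

*(a) For Lebesgue-almost every $\alpha\in[\underline\alpha,\bar\alpha]$, the intervals (1) are calibrated as $n\to\infty$ outside a deterministic thin set.*

*(b) If $\eta$ is transversal, they are calibrated for every $\alpha$, along all $n$.*

Part (b) covers the additive model with an unknown link, which has widths $(D,1,1)$, whenever $\nabla\eta$ has at least two nonzero coordinates almost everywhere. Indeed, $\nabla\eta$ is a multiple of the gradient of the hidden neuron in every representation.

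**Theorem 4.3 (Coverage of the linearized intervals).**

*(a) For the corrected estimator, the intervals (2) are calibrated for every architecture, $\eta$, $\alpha$ and $c$, along all $n$. Also $\|\eta_{\hat\theta}-\eta\|_\mu+\|s_{\hat\theta}\|_n=O_P(\sqrt\lambda)$, and for all $y\in\mathbb R$ and $S_n$ as in (3),*

$$\frac1n\sum_{i:X_i\in S_n}\mathbf 1\Big\{\eta_{\hat\theta}(X_i)-\eta(X_i)\le y\,\sigma\sqrt{(A_{\hat\theta}^2)_{ii}}\Big\}=\Phi(y)P_n(S_n)+o_P(1).\tag{4}$$

*(b) Let $R>\|\theta_0\|_{\bar\alpha}$. There is $c_0$ such that, for each $c\ge c_0$, the same conclusions hold for the original estimator in either situation of Theorem 4.2.*

One deterministic quantity explains all three procedures. The proofs show that each selects networks that nearly minimize

$$\mathcal E_{k,\alpha}(\theta)=c\,k^{2\alpha}\|\eta_\theta-\eta\|_P^2+c\|\theta\|_\alpha^2+\Omega_{k,\alpha}(\theta),\qquad\Omega_{k,\alpha}(\theta)=\frac{\sigma^2}{k}\operatorname{tr}\psi\big(k^{2\alpha}T_\theta T_\theta^*\big).\tag{5}$$

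Here $T_\theta$ maps $\mathbb H_\alpha$ to $L^2(P)$, and $\psi$ depends on the procedure.

| Procedure | $\psi(t)$ |
|---|---|
| Posterior | $\log(1+t)-t/(1+t)$ |
| Original estimator | $-t/(1+t)$ |
| Corrected estimator | $0$ |

The posterior favors representations with few degrees of freedom, while the original estimator favors those with many. The correction cancels this preference.

Coverage follows if the first term of (5) vanishes at near-minimizers. At fixed $k$, lowering $\alpha$ by $1/\log k$ divides that term by $e^2$ and barely increases the others. Since the minimum of (5) stays bounded, the first term must be small for most $\alpha$.

## 5 Conclusion

Wahba's intervals remain valid after composition, even when the data cannot determine the hidden layers. Linearizing through all layers does not understate the error of the corrected estimator.

The results have limits. They concern a fixed architecture and a fixed, well-specified $\eta$, and they are not uniform in $\eta$. They give no coverage guarantee where $\nabla\eta=0$, and they do not apply to the squared-exponential kernel. The length bound for (2) is proved at the design points only. We assume that the nonconvex criterion can be nearly minimized. Finally, we do not know whether the exceptions in Theorem 4.2(a) actually occur.

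# Appendix

## A Proofs of Main Results

We write $\|\theta\|=\|\theta\|_\alpha$ and take $n$ large. Constants $C$ do not depend on $n$, and $K$ denotes a quantity $C(\log n)^C$. Both may change from line to line. The symbol $o_*(x)$ denotes a quantity bounded in absolute value by $Cn^{-\varepsilon}x$ for a fixed $\varepsilon>0$, uniformly over the networks under discussion. The letter $\chi$ stands for either $\log(1+t)$ or $t/(1+t)$.

Besides Bernstein's inequality, Dudley's bound and Gaussian concentration for Lipschitz functions, we use four published facts.

- **(F1)** The unit ball of $H^\alpha$ has $t$-entropy at most $CU^Ct^{-1/\alpha}$ in the supremum norm on $[-U,U]$, for $U\ge1$ (Birman and Solomyak, 1967).
- **(F2)** On positive trace-class operators, $\operatorname{tr}\chi$ is monotone and $\operatorname{tr}\chi(G+G')\le\operatorname{tr}\chi(G)+\operatorname{tr}\chi(G')$ (Rotfel'd, 1969).
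- **(F3)** If a Gaussian law $\Gamma$ on a separable Hilbert space has covariance operator of norm at most $v$, then $W_2^2(\nu,\Gamma)\le2v\,\mathrm{KL}(\nu\|\Gamma)$ for all $\nu$ (Talagrand, 1996).
- **(F4)** If $0\preceq A\preceq I$, then $|\epsilon^\top A\epsilon-\sigma^2\operatorname{tr}A|\le2\sigma^2(\sqrt{x\operatorname{tr}A}+x)$ with probability at least $1-2e^{-x}$ (Laurent and Massart, 2000).

### A.1 Preliminary Material

**Lemma A.1 (Removing low frequencies).** *Let $\beta>3/2$, $U\ge1$ and $m\in\mathbb N$, and let $\nu$ be a measure of mass at most one on $[-U,U]$. There is a closed subspace $V\subset H^\beta$ of codimension at most $3m$ whose unit vectors satisfy*

$$\sup_{[-U,U]}|v|\le CU^Cm^{1/2-\beta},\qquad\sup_{[-U,U]}|v'|\le CU^Cm^{3/2-\beta},\qquad\|v\|_\nu\le CU^Cm^{-\beta}.$$

*Proof.* Multiply $v$ by a smooth cutoff that equals one on $[-U,U]$ and is supported in $(-2U,2U)$. The Fourier coefficients of the product on $[-2U,2U]$ satisfy $\sum_j(1+|j|)^{2\beta}|c_j|^2\le CU^C\|v\|_{H^\beta}^2$. On the subspace where $c_j=0$ for $|j|<m$, Cauchy–Schwarz gives the first two bounds.

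By the first bound, the embedding of this subspace into $L^2(\nu)$ has squared Hilbert–Schmidt norm at most $CU^Cm^{1-2\beta}$. Removing its $m$ leading singular directions gives the third bound. ∎

For a probability measure $\mu$ on the cube, let $\mathcal C_\beta(\theta,\mu)=k^{2\beta}T_\theta T_\theta^*$, where $T_\theta:\mathbb H_\beta\to L^2(\mu)$. Apply Lemma A.1 to each link, with $\nu$ the image of $\mu$ under $h_e^\theta$. The min–max principle gives

$$j\text{th eigenvalue of }\mathcal C_\beta(\theta,\mu)\le C(1+\|\theta\|_{C^1})^C(k/j)^{2\beta}.\tag{6}$$

Fix $3/2<\beta_-<\beta_0<\underline\alpha$ and $\beta_+>\bar\alpha$, and put $p=1/(2\beta_+)$.

**Lemma A.2 (Dependence on the order).** *Uniformly over $\theta$ in a fixed ball of $\mathbb H_{\beta_0}$, all $\mu$, all $k\ge1$, and $\beta,\beta'\in[\beta_0,\bar\alpha]$,*

$$\operatorname{tr}\chi(\mathcal C_\beta)\le Ck,\qquad|\operatorname{tr}\chi(\mathcal C_\beta)-\operatorname{tr}\chi(\mathcal C_{\beta'})|\le Ck|\beta-\beta'|^p.$$

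*The constant does not depend on $c$.*

*Proof.* With $d(\omega)=k/\sqrt{1+\omega^2}$,

$$\langle g,\mathcal C_\beta g\rangle=\frac1{2\pi}\sum_e\int d(\omega)^{2\beta}\Big|\int g\,w_e^\theta\,e^{i\omega h_e^\theta}\,d\mu\Big|^2d\omega .$$

This is nonnegative and convex in $\beta$. With $G=\mathcal C_{\beta_-}+\mathcal C_{\beta_+}$, it follows that $\mathcal C_\beta\preceq G$ and $\mathcal C_{\beta'}\preceq\mathcal C_\beta+C|\beta-\beta'|G$. Now use (F2), the bound (6) at $\beta_\pm$, and

$$\sum_j\log\{1+t(k/j)^{2\beta_\pm}\}\le Ckt^{1/(2\beta_\pm)}.\qquad∎$$

**Anchors.** Put $\delta=\min(\alpha-3/2,1/2)$, so that $H^\alpha$ embeds in $C^{1,\delta}$. Let $q=2\delta/(2\delta+D)$, and fix $\kappa\in(0,q)$ with

$$(1-\kappa)(\alpha+\delta^2)>\alpha+\kappa.\tag{7}$$

Set $m=\lceil k^{1-\kappa}\rceil$ and $U=\log^2n$.

We split a network as $\theta=a+r+u$, one layer at a time. Suppose that the links of $a$ in the earlier layers have been chosen. They determine $h^a_e$ for each link $e$ of the current layer. Let $V_e$ be the subspace of Lemma A.1 for $\beta=\alpha$ and for the law of $h_e^a(X)$ under $P$, restricted to $[-U,U]$.

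Fix an orthonormal basis of $V_e^\perp$, and round the coordinates of $\phi_e$ in this basis to $n^{-3}\mathbb Z$. This defines $a_e\in V_e^\perp$ and a rounding error $r_e\in V_e^\perp$. The remainder is $u_e$. For prior draws, the coordinates are the usual Gaussian linear functionals.

We call $a$ the *anchor* of $\theta$ and write $V_a=\bigoplus_eV_e$. Let $\mathcal A$ be the deterministic set of anchors with $\|a\|\le2\log n$. The following properties are immediate.

- We have $\|r\|\le n^{-2}$ and $\log|\mathcal A|\le Cm\log n$. If $\theta\in\mathbb H_\alpha$, then $u\in V_a$.
- A network has anchor $a$ exactly when its $V_a^\perp$ coordinates lie in a cube of side $n^{-3}$ around those of $a$.
- Consequently, under $\Pi$ and given $a$, the process $u$ is centered Gaussian with covariance $\tau$ times the reproducing kernel of $V_a$.

Integrating the Gaussian density over the cube also gives, for $a\in\mathcal A$,

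$$\log\Pi(\text{anchor}=a)=-\|a\|^2/(2\tau)+O(m\log n).\tag{8}$$

**Lemma A.3 (Empirical and population norms).** *Let $\mathcal F$ consist of the functions $\eta_\theta-\eta$, $T_av$ and $v_e\circ h^a_e$, where $\|\theta\|\le2\log n$, $a\in\mathcal A$ and $\|v\|\le1$. With probability tending to one,*

$$\big|\|g\|_n^2-\|g\|_P^2\big|\le Ck^{-\kappa}(\|g\|_P^2+\lambda)\qquad\text{for all }g\in\mathcal F.$$

*Proof.* All neuron values lie in $[-U,U]$, and $\theta\mapsto\eta_\theta$ is $K$-Lipschitz in the supremum norm. By (F1), the supremum-norm $t$-entropy of $\mathcal F$ is at most $Kt^{-1/\alpha}+Cm\log n$. So there is a net in $\mathcal F$ at scale $k^{-\kappa}\sqrt\lambda$ with log-cardinality at most $Kk^{1+\kappa/\alpha}$.

Every $g\in\mathcal F$ has $\delta$-Hölder norm at most $K$. Integrating $g^2$ near a maximizer of $|g|$ gives $\|g\|_\infty\le K\|g\|_P^q$. By Bernstein's inequality, the claim fails at a given net point with probability at most

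$$2\exp\Big\{-\frac{nk^{-2\kappa}(\|g\|_P^2+\lambda)}{4\|g\|^2_\infty}\Big\}\le2\exp\{-k^{1+2\alpha q-2\kappa}/K\}.$$

Since $2\alpha q>3\kappa$, a union bound applies. Approximation by the net completes the proof. ∎

From now on we condition on a design in this event and let $\mu\in\{P,P_n\}$. Put $\|g\|_+=\|g\|_P+\|g\|_n$. For $a\in\mathcal A$ and a collection $v$ of $C^1$ links, define

$$[v]_a=\max_e\big\{m^\delta\|v_e\|_{C^1[-U,U]}+m^\alpha\|v_e\circ h_e^a\|_+\big\}.$$

Lemmas A.1 and A.3 give $[v]_a\le K\|v\|$ on $V_a$. Also $[r]_a\le1$.

**Lemma A.4 (Linearization).** *Let $\theta=a+r+u$ with $a\in\mathcal A$ and $[u]_a\le K$. Then*

$$\|\eta_\theta-\eta_a-T_au\|_+\le k^{-\kappa}\sqrt\lambda,\qquad\|(T_\theta-T_a)v\|_+\le k^{-\kappa}\sqrt\lambda\,\|v\|\quad(v\in V_a).\tag{9}$$

*The function $d_\theta(x)=\sup\{|(T_\theta-T_a)v(x)|:v\in V_a,\ \|v\|\le1\}$ satisfies $\|d_\theta\|_+\le k^{1/2-\kappa}\sqrt\lambda$.*

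*Proof.* For each link, write

$$\phi_e(h_e^\theta)-a_e(h^a_e)=\{\phi_e(h_e^\theta)-\phi_e(h^a_e)\}+(r_e+u_e)(h^a_e).$$

Induction over the layers gives $\|h_e^\theta-h_e^a\|_\infty\le Km^{-\delta}$ and $\|h_e^\theta-h_e^a\|_+\le Km^{-\alpha}$. In particular, all arguments stay in $[-U,U]$.

Since $a_e'$ is $\delta$-Hölder with constant $K$, we obtain $\|w_e^\theta-w_e^a\|_\infty\le Km^{-\delta^2}$. Hence, pointwise,

$$|(T_\theta-T_a)v|\le K\sum_e\big\{m^{-\delta^2}|v_e\circ h^a_e|+\|v_e\|_{C^1[-U,U]}\,|h^\theta_e-h^a_e|\big\}.$$

Thus $\|(T_\theta-T_a)v\|_+\le Km^{-\alpha-\delta^2}[v]_a$. The supremum bounds of Lemma A.1 likewise give $\|d_\theta\|_+\le Km^{1/2-\alpha-\delta^2}$. Finally,

$$\eta_\theta-\eta_a-T_a(r+u)=\int_0^1(T_{a+t(r+u)}-T_a)(r+u)\,dt,$$

and the same estimate applies to the integrand. As $\|T_ar\|_\infty\le Kn^{-2}$, all claims follow from (7). ∎

### A.2 The Linear Model Attached to an Anchor

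Put $M_a(v)=\|T_av\|_n^2+\lambda\|v\|^2$. By Lemma A.3 and homogeneity,

$$\tfrac12M_a(v)\le\|T_av\|_\mu^2+\lambda\|v\|^2\le2M_a(v)\qquad(v\in\mathbb H_\alpha).\tag{10}$$

Let $\mathbf T_a:V_a\to\mathbb R^n$ evaluate $T_av$ on the design. Set $C_a^\circ=\mathbf T_a\mathbf T_a^*/(n\lambda)$ and $A_a^\circ=C_a^\circ(I+C_a^\circ)^{-1}$.

Let $u_a$ minimize $\|\eta-\eta_a-T_au\|_n^2+\lambda\|u\|^2$ over $V_a$, and let $\hat u_a$ be the minimizer with $Y$ in place of $\eta$. Define

$$\theta_a=a+u_a,\qquad b_a=\eta_a+T_au_a-\eta,\qquad N_a=T_a(\hat u_a-u_a),$$

$$s^\circ_a(x)^2=\frac{\sigma^2}n\sup_{v\in V_a}\frac{(T_av(x))^2}{M_a(v)}.$$

The prior law of $\eta_a+T_au$ given $a$ is a GP. Its posterior $\Gamma_a$ has mean $\eta+b_a+N_a$ and pointwise standard deviation $s_a^\circ$. By (10), its covariance operator on $L^2(\mu)$ has norm at most $2\sigma^2/n$.

The function $N_a$ is linear in $\epsilon$ and equals $A_a^\circ\epsilon$ on the design. The ridge regression formulas and (10) give

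$$\operatorname{Var}N_a(x)\le s_a^\circ(x)^2,\qquad\tfrac12\|N_a\|_\mu^2\le M_a(\hat u_a-u_a)=\epsilon^\top A_a^\circ\epsilon/n.\tag{11}$$

They also give, for $u\in V_a$,

$$\begin{aligned}&|Y-(\eta_a+T_au)(\mathbf X)|^2+n\lambda\|u\|^2-|\epsilon|^2\\&\qquad=n\|b_a\|_n^2+n\lambda\|u_a\|^2-2\epsilon^\top b_a(\mathbf X)-\epsilon^\top A_a^\circ\epsilon+nM_a(u-\hat u_a).\end{aligned}\tag{12}$$

By (6), $\operatorname{tr}A_a^\circ\le Kk$. Apply (F4) and the normal tail bound with $x=m\log^2n$. With probability tending to one, for all $a\in\mathcal A$,

$$\epsilon^\top A_a^\circ\epsilon=\sigma^2\operatorname{tr}A_a^\circ+o_*(k),\qquad\epsilon^\top b_a(\mathbf X)=o_*(k+n\|b_a\|_n^2).\tag{13}$$

**Lemma A.5 (Degrees of freedom).** *If $\|\theta\|\le\log n$ and $\theta$ has anchor $a$, then*

$$\operatorname{tr}\chi(\mathcal C_\alpha(\theta,\mu))=\operatorname{tr}\chi(C_a^\circ)+o_*(k).$$

*Proof.* Let $x_j$ and $y_j$ be the two decreasing eigenvalue sequences. Both are at most $K(k/j)^{2\alpha}$. By (9) and Lemma A.3, the forms $\|T_\theta v\|_\mu^2+\lambda\|v\|^2$ and $M_a(v)$ agree on $V_a$ within a factor $1+t$, where $t=Ck^{-\kappa}$. The min–max principle gives

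$$y_j\le(1+t)x_j+t,\qquad x_{j+3m|E|}\le(1+t)y_j+t.$$

If $x\le(1+t)y+t$, then $\chi(x)\le(1+t)\chi(y)+\min(t,x)$. Moreover,

$$\sum_j\min(t,x_j)\le\sqrt t\sum_j\min(1,x_j)^{1/2}\le K\sqrt t\,k,\tag{14}$$

and likewise for $y_j$. The traces therefore differ by at most $K(m+\sqrt t\,k)$. ∎

We now fix one of the three procedures, with its function $\psi$, and choose a radius $R$.

- For the posterior and the corrected estimator, take $R>\|\theta_0\|_{\bar\alpha}$ with $cR^2\ge1+\sup_{k,\alpha}\mathcal E_{k,\alpha}(\theta_0)$. The supremum is finite by Lemma A.2.
- For the original estimator, $R$ is given, and we shrink $\mathcal A$ to the anchors with $\|a\|\le R+1$. Lemma A.2 gives $\sigma^2\operatorname{tr}A_a^\circ\le C_1k$, with $C_1$ independent of $c$ and $\alpha$. Define $c_0$ by $\|\theta_0\|_{\bar\alpha}+2\sqrt{(C_1+1)/c_0}=R$.

Let $\mathcal E^*=\mathcal E^*(k,\alpha)$ be the infimum of (5) over $\|\theta\|\le R$. Define the deterministic *selection bias*

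$$B_n=\sup\big\{\lambda^{-1}\|\eta_\theta-\eta\|_P^2:\ \|\theta\|\le R,\ \mathcal E_{k,\alpha}(\theta)\le\mathcal E^*+1/\log n\big\}.$$

Both $\mathcal E^*$ and $B_n$ are bounded, by Lemma A.2 and comparison with $\theta_0$. Put

$$F_a=c\lambda^{-1}\|b_a\|_n^2+c\|\theta_a\|^2+\frac{\sigma^2}k\operatorname{tr}\psi(C_a^\circ),\qquad\mathcal A^*=\Big\{a\in\mathcal A:F_a\le\mathcal E^*+\frac1{2\log n}\Big\}.$$

The set $\mathcal A^*$ does not depend on the noise.

**Lemma A.6 (Selected anchors).** *We have $\min_{a\in\mathcal A}F_a=\mathcal E^*+o_*(1)$. Uniformly over $a\in\mathcal A^*$, on the event (13),*

$$\|\theta_a\|\le R,\qquad\|b_a\|_\mu^2\le(B_n+o(1))\lambda,\qquad\|N_a\|_\mu^2+\|s_a^\circ\|_\mu^2\le C\lambda,\tag{15}$$

$$\big\|\big(C^{-1}\sqrt\lambda\,|\nabla\eta|-s_a^\circ\big)_+\big\|_\mu=o(\sqrt\lambda).\tag{16}$$

*Proof.* Take $\theta=a+r+u$ in the ball of radius $R$ with $\mathcal E_{k,\alpha}(\theta)\le\mathcal E^*+1/n$. Use $u$ as a competitor in the definition of $u_a$, noting that $\|\theta_a\|^2=\|a\|^2+\|u_a\|^2$. Lemmas A.3–A.5 give $F_a\le\mathcal E^*+o_*(1)$.

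Conversely, suppose that $F_a\le\mathcal E^*+1$. Then $\|b_a\|_n^2\le C\lambda$, and the choice of $R$ or $c_0$ gives $\|\theta_a\|\le R$. For the original estimator it gives more:

$$\|\theta_a\|\le R-\sqrt{(C_1+1)/c}.\tag{17}$$

The network $\theta_a$ has anchor $a$. The same three lemmas show that

$$\mathcal E_{k,\alpha}(\theta_a)=F_a+o_*(1),\qquad\|b_a\|_\mu^2=\|\eta_{\theta_a}-\eta\|_P^2+o_*(\lambda).$$

This proves the claim on the minimum and the first two bounds in (15). The third follows from (10), (11), (13) and Lemma A.2, since $\|a\|\le R$.

For (16), let $\ell(x)$ be the supremum of $(T_av(x))^2/M_a(v)$ over all of $\mathbb H_\alpha$. Let $e$ be a link leaving input coordinate $j$. Test with the single nonzero link $v_e(t)=g(k(t-x_j))$, where $g$ is a smooth bump with $g(0)=1$. The bounded design density and (10) give $M_a(v)\le C/k$. Hence $\ell(x)\ge k\,w_e^a(x)^2/C$ for every first-layer link. The chain rule yields

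$$\ell(x)\ge k|\nabla\eta_a(x)|^2/C.$$

The functions $\eta_a$ are bounded in $C^{1,\delta}$, and $\|\eta_a-\eta\|_P\le Km^{-\alpha}$. By Arzelà–Ascoli, $\nabla\eta_a\to\nabla\eta$ uniformly in $x$ and in $a\in\mathcal A^*$.

Finally, let $(v_i)$ be an $M_a$-orthonormal basis of the $M_a$-orthogonal complement of $V_a$. Then

$$\ell-\frac n{\sigma^2}(s_a^\circ)^2=\sum_i(T_av_i)^2.$$

By (10), the integral of this function is at most $6m|E|=o(k)$. Since $k/n=\lambda/c$, (16) follows. ∎

### A.3 The Selection Bias Vanishes

**Proposition A.7.** *(a) For each of the three procedures and almost every $\alpha\in[\underline\alpha,\bar\alpha]$, we have $B_n\to0$ outside a thin set of $n$.*

*(b) If $\psi=0$ or $\eta$ is transversal, then $B_n\to0$ for every $\alpha$.*

*Proof of (a).* Treat $k$ and the order as independent real variables. Let $\beta_0\le\beta'<\beta\le\bar\alpha$ and $\|\theta\|_\beta\le R$. Since $\|\theta\|_{\beta'}\le\|\theta\|_\beta$, Lemma A.2 gives

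$$\mathcal E^*(k,\beta')\le\mathcal E_{k,\beta}(\theta)-c\big(1-k^{2(\beta'-\beta)}\big)k^{2\beta}\|\eta_\theta-\eta\|_P^2+C(\beta-\beta')^p.\tag{18}$$

In particular, $\mathcal E^*(k,\beta')\le\mathcal E^*(k,\beta)+C(\beta-\beta')^p$. The bounded function $\mathcal E^*$ thus has one-sided limits in the order and is Borel in that variable. It is continuous in $k$, because $\chi(y)\le\chi(ty)\le t\chi(y)$ for $t\ge1$. Hence it is jointly measurable.

Take $k$ large and $h=1/\log k$, so that $k^{-2h}=e^{-2}$. By (18), every $\theta$ in the ball with $\mathcal E_{k,\alpha}(\theta)\le\mathcal E^*(k,\alpha)+h$ satisfies

$$k^{2\alpha}\|\eta_\theta-\eta\|_P^2\le G(k,\alpha):=\frac{\mathcal E^*(k,\alpha)-\mathcal E^*(k,\alpha-h)+Ch^p}{c(1-e^{-2})}.$$

Such networks exist, so $G\ge0$. On integrating in $\alpha$, the two $\mathcal E^*$ terms cancel except on two intervals of length $h$. Therefore

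$$\int_{\underline\alpha}^{\bar\alpha}G(k,\alpha)\,d\alpha\le C(\log k)^{-p}.$$

By Tonelli's theorem, for almost every $\alpha$,

$$\int^\infty G(k,\alpha)(\log k)^{p/2-1}\,\frac{dk}k<\infty.$$

Fix such an $\alpha$, and write $k_n=(n/c)^{1/(2\alpha+1)}$. For $k\in[k_n,k_{n+1}]$, the functions $\mathcal E_{k,\alpha}$ and $\mathcal E_{k_n,\alpha}$ differ on the ball by at most $Ck^{2\alpha}/n\le C/k$. Since $1/\log n+C/k\le1/\log k$, we have $B_n\le G(k,\alpha)$ throughout this interval. Its measure under $dk/k$ is of order $1/n$, so

$$\sum_{n\ge2}\frac{B_n(\log n)^{p/2}}{n\log n}<\infty.$$

The set $\{n:B_n>(\log n)^{-p/2}\}$ is therefore thin.

*Proof of (b).* Let $\theta_n$ be near-minimizers as in the definition of $B_n$. Every subsequence has a further subsequence converging weakly to some $\theta^*$. The links then converge in $C^1$ on compact sets. Since $B_n$ is bounded, $\eta_{\theta^*}=\eta$. Comparison with $\theta^*$ gives

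$$c\lambda^{-1}\|\eta_{\theta_n}-\eta\|_P^2\le c\big(\|\theta^*\|^2-\|\theta_n\|^2\big)+\Omega_{k,\alpha}(\theta^*)-\Omega_{k,\alpha}(\theta_n)+o(1).$$

The first term on the right has nonpositive upper limit, by weak lower semicontinuity. This settles the case $\psi=0$.

In the transversal case we use the following fact (compare Alexandrova, Bogachev and Pilipenko, 1999). Suppose that $H_n\to H$ in $C^1$, that $H$ is a submersion almost everywhere, and that $g_n\to g$ in $L^1$. Then the image of $g_n\,dx$ under $H_n$ converges in total variation to the image of $g\,dx$ under $H$. To see this, approximate $g$ in $L^1$ by finite sums of continuous functions supported in small open sets on which $H$, completed by linear coordinates, is a diffeomorphism. The claim for each summand follows by a change of variables.

Now expand

$$\|T_\theta v\|_P^2=\sum_{e,e'}\int v_e(h_e^\theta)\,v_{e'}(h_{e'}^\theta)\,w_e^\theta w_{e'}^\theta\,dP.$$

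Apply the fact with $H=(h_e,h_{e'})$ if the two links start at different neurons, and with $H=h_e$ otherwise. Using $2|st|\le s^2+t^2$, we obtain

$$\big|\|T_{\theta_n}v\|_P^2-\|T_{\theta^*}v\|_P^2\big|\le\sum_e\int v_e^2\,d\nu_{n,e}.$$

Here the measures $\nu_{n,e}$ live on a fixed interval and have masses at most $t_n\to0$. By Lemma A.1, the form on the right has eigenvalues at most $Ct_nj^{-2\alpha}$. Then (F2) gives $|\Omega_{k,\alpha}(\theta_n)-\Omega_{k,\alpha}(\theta^*)|\le Ct_n^{1/(2\alpha)}\to0$. ∎

### A.4 Coverage with Data-Dependent Weights

**Lemma A.8.** *Let $\pi$ be a probability vector on $\mathcal A^*$ that may depend arbitrarily on the data. Suppose that*

$$\Big\|\tilde\eta-\eta-\sum_a\pi_aN_a\Big\|_\mu+\Big\|\Big(\sum_a\pi_as_a^\circ-\tilde s\Big)_+\Big\|_\mu=o_P(\sqrt\lambda).$$

*Then the intervals $\tilde\eta\pm z\tilde s$ satisfy (3).*

*Proof.* We first use Maurey's sampling argument. Let $J=\lceil\log n\rceil$. For a tuple $\mathbf a\in(\mathcal A^*)^J$, let $N_{\mathbf a}$ and $s_{\mathbf a}$ be the averages of $N_a$ and $s_a^\circ$ over its entries. If the entries are drawn independently from $\pi$, these averages have mean squared $L^2(\mu)$ distance at most $C\lambda/J$ from the $\pi$-averages, by (15). So the hypothesis also holds for some data-dependent tuple in place of $\pi$. There are only $e^{o(k)}$ tuples.

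Fix $t\in(0,z/2)$ and put $S_n^t=S_n\cap\{|\nabla\eta|\ge t\}$. With $C$ from (16), let $s^t_{\mathbf a}=\max(s_{\mathbf a},t\sqrt\lambda/C)$. Choose a Lipschitz function $g$ with

$$\mathbf 1\{|y|\ge z-t\}\le g(y)\le\mathbf 1\{|y|\ge z-2t\},$$

and define

$$Z_{\mathbf a}=\int_{S_n^t}g(N_{\mathbf a}/s^t_{\mathbf a})\,d\mu .$$

For a fixed tuple, $N_{\mathbf a}(x)$ is centered normal. By (11) and the triangle inequality, its standard deviation is at most $s_{\mathbf a}(x)$. Hence $\mathbb EZ_{\mathbf a}\le2\Phi(2t-z)\mu(S_n)$.

Also by (11), the linear map $\epsilon\mapsto N_{\mathbf a}\in L^2(\mu)$ has norm at most $\sqrt{2/n}$. So $Z_{\mathbf a}$ is Lipschitz in $\epsilon$ with constant $C_t/\sqrt k$. A deviation of any fixed size from its mean has probability exponentially small in $k$. A union bound gives

$$\max_{\mathbf a}Z_{\mathbf a}\le2\Phi(2t-z)\mu(S_n)+o_P(1).$$

Now consider the selected tuple. By the hypothesis, (16) and Markov's inequality,

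$$|\tilde\eta-\eta-N_{\mathbf a}|\le(t/2)\,s_{\mathbf a}^t\qquad\text{and}\qquad z\tilde s\ge(z-t/2)\,s^t_{\mathbf a}$$

on $S_n^t$, outside a set of measure $o_P(1)$. Where both inequalities hold, failure of coverage forces $g(N_{\mathbf a}/s_{\mathbf a}^t)=1$. The left side of (3) is thus at most

$$2\Phi(2t-z)\mu(S_n)+P\{0<|\nabla\eta|<t\}+o_P(1),$$

where we used the law of large numbers if $\mu=P_n$. Let $t\downarrow0$. ∎

### A.5 Proofs of Theorems 4.1 and 4.2

*Step 1: prior draws can be linearized.* Given the earlier layers, the coordinates being rounded are independent $N(0,\tau)$ variables. There are at most $3m|E|$ of them in total. A chi-square tail bound gives $\Pi(a\notin\mathcal A)\le\exp(-k\log^2n/C)$.

Fix $a\in\mathcal A$. Lemma A.1 gives $\operatorname{Var}u_e(t)\le K\tau m^{1-2\alpha}$ on $[-U,U]$. Adding an independent centered Gaussian process to $u_e$ produces a full prior draw. Jensen's inequality and stationarity therefore give $\mathbb E\|u_e\|_{C^1[-U,U]}\le CU\sqrt\tau$. Hence $\mathbb E[u]_a\le K$.

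Since $[v]_a\le K\|v\|$ on $V_a$, Gaussian concentration shows that, for a suitable $K$, the set

$$\mathcal G_0=\{a\in\mathcal A,\ [u]_a\le K\}$$

satisfies $\Pi(\mathcal G_0^c)\le e^{-k\log n}$.

*Step 2: the likelihood can be linearized.* Put $f_\theta=\eta_a+T_au$. Let $\Lambda$ and $\Lambda'$ be the likelihood ratios of $\eta_\theta$ and $f_\theta$ against $\eta$, with $\Lambda'=0$ if $a\notin\mathcal A$. Define the data-dependent set

$$\mathcal G=\mathcal G_0\cap\{|\log(\Lambda/\Lambda')|\le k^{1-\kappa/2}\}.$$

Fix $\theta\in\mathcal G_0$, and suppose that the data are generated from either $\eta_\theta$ or $f_\theta$. By (9), $\log(\Lambda/\Lambda')$ is then normal with mean and variance $O(k^{1-2\kappa})$. It exceeds the threshold with probability at most $2\exp(-k^{1+\kappa}/C)$. Changing measure and integrating over $\theta$ gives

$$\mathbb E\int_{\mathcal G^c}(\Lambda+\Lambda')\,d\Pi\le3e^{-k\log n}.$$

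Under the prior, $\eta_\theta(x)$ is centered normal with variance $\tau D_{L-1}\mathcal K_\alpha(0,0)$, as one sees by conditioning on the lower layers. So $\|\eta_\theta-\eta\|_+$ has a bounded fourth moment. By Cauchy–Schwarz and Markov's inequality, with probability tending to one,

$$\int_{\mathcal G^c}\big\{(1+\|\eta_\theta-\eta\|_+^2)\Lambda+\Lambda'\big\}\,d\Pi\le e^{-(k\log n)/4}.\tag{19}$$

*Step 3: the posterior selects $\mathcal A^*$.* Let $Z'_a$ be the integral of $\Lambda'\,d\Pi$ over networks with anchor $a$. Gaussian integration gives

$$Z'_a=\Pi(\text{anchor}=a)\,\det(I+C_a^\circ)^{-1/2}\,e^{-H_a/(2\sigma^2)},$$

where $H_a$ is the minimum of (12) over $u$. By (8) and (13),

$$-\frac{2\sigma^2}k\log Z_a'=F_a+o_*(1+F_a).$$

Put $Z'=\sum_aZ_a'$. Lemma A.6 and $\log|\mathcal A|=o_*(k)$ show that

$$Z'=\exp\{-k\mathcal E^*/(2\sigma^2)+o_*(k)\}\ge e^{-Ck},\qquad\sum_{a\notin\mathcal A^*}Z_a'\le Z'e^{-k/(C\log n)}.$$

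Let $\mathcal G^*=\mathcal G\cap\{a\in\mathcal A^*\}$. By (19) and the definition of $\mathcal G$,

$$\int_{\mathcal G^*}\Lambda\,d\Pi=Z'e^{o_*(k)},\qquad\int_{\mathcal G\setminus\mathcal G^*}\Lambda\,d\Pi\le Z'e^{-k/(C\log n)}.$$

On $\mathcal G$ we have $\|\eta_\theta\|_\infty\le K$. Together with (19), this shows that conditioning the posterior on $\mathcal G^*$ changes the law of $\eta_\theta$ by $o(\sqrt\lambda)$ in $W_2$. Call the conditioned posterior $\tilde\Pi$.

*Step 4: transport.* The density of $\tilde\Pi$ with respect to $d\Pi'=\Lambda'\,d\Pi/Z'$ is at most $e^{o_*(k)}$. Let $\pi_a$ be the $\tilde\Pi$-probability of anchor $a$. The chain rule for relative entropy gives

$$\sum_a\pi_a\,\mathrm{KL}\big(\tilde\Pi(\cdot\mid a)\,\big\|\,\Pi'(\cdot\mid a)\big)=o_*(k).$$

Under $\Pi'(\cdot\mid a)$, the function $f_\theta$ has law $\Gamma_a$. Apply the data-processing inequality and (F3) with $v=2\sigma^2/n$, and couple separately for each anchor. The law of $f_\theta$ under $\tilde\Pi$ is then within squared $W_2$ distance $o_*(k/n)=o(\lambda)$ of $\sum_a\pi_a\Gamma_a$. By (9), we may replace $f_\theta$ with $\eta_\theta$. This proves the mixture approximation.

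For any two random functions $f$ and $f'$,

$$\|\mathbb Ef-\mathbb Ef'\|_\mu^2+\|\operatorname{sd}f-\operatorname{sd}f'\|_\mu^2\le\mathbb E\|f-f'\|_\mu^2.$$

The pointwise standard deviation of the mixture is at least $\sum_a\pi_as_a^\circ$. Consequently,

$$\Big\|\bar\eta-\eta-\sum_a\pi_a(b_a+N_a)\Big\|_\mu+\Big\|\Big(\sum_a\pi_as_a^\circ-\bar s\Big)_+\Big\|_\mu=o_P(\sqrt\lambda).\tag{20}$$

By (15), the mixture has second moment $O(\lambda)$ about $\eta$. This and (16) give the remaining claims of Theorem 4.1.

Along any sequence with $B_n\to0$, (15) lets us drop $b_a$ from (20). Lemma A.8 and Proposition A.7 now prove Theorem 4.2. ∎

### A.6 Proof of Theorem 4.3

*Step 1: expansion of the criterion.* For a feasible $\theta=a+r+u$, put

$$\Delta_\theta=\eta_\theta-\eta_a-T_au,\qquad Q(\theta)=nM_a(u-\hat u_a)/k.$$

By (9), $\|\Delta_\theta\|_n\le k^{-\alpha-\kappa}$. As in Lemma A.3, the class of these remainders has $t$-entropy at most $Kt^{-1/\alpha}+Cm\log n$. Dudley's bound gives

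$$\mathbb E\sup_\theta|\epsilon^\top\Delta_\theta(\mathbf X)|\le C\sqrt n\int_0^{k^{-\alpha-\kappa}}\sqrt{Kt^{-1/\alpha}+Cm\log n}\,dt=o_*(k).$$

By (11) and (13), $n\|\eta_a+T_au-\eta\|_n^2\le Kk(1+|F_a|+Q)$. So the other cross term with $\Delta_\theta$ in the residual sum of squares is $o_*\big(k(1+|F_a|+Q)\big)$.

Combine these bounds with (12), (13) and Lemma A.5 for $\mu=P_n$. With probability tending to one, uniformly over feasible $\theta$,

$$\frac{\mathcal L_\rho(\theta)-|\epsilon|^2}k=F_a+Q(\theta)+o_*\big(1+|F_a|+Q(\theta)\big).\tag{21}$$

*Step 2: the minimizer.* Let $a'$ minimize $F_a$. By (11), $\|\hat u_{a'}-u_{a'}\|^2\le\epsilon^\top A^\circ_{a'}\epsilon/(ck)$. The network $a'+\hat u_{a'}$ therefore has bounded norm and is feasible for the corrected estimator. By (13) and (17), it is also feasible for the original estimator. It has $Q=0$.

Comparing with this network in (21) and using Lemma A.6, we find that the anchor $a$ of $\hat\theta$ lies in $\mathcal A^*$ and that $Q(\hat\theta)=o(1)$. By (9) and (10),

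$$\|\eta_{\hat\theta}-\eta-b_a-N_a\|_\mu=o_P(\sqrt\lambda).\tag{22}$$

The error bound follows from (15). The length bound follows from $\|s_{\hat\theta}\|_n^2=\sigma^2\operatorname{tr}A_{\hat\theta}/n$ and Lemmas A.2 and A.5.

*Step 3: coverage.* The Woodbury identity gives

$$s_\theta^2(x)=\frac{\sigma^2}n\sup_{v\in\mathbb H_\alpha}\frac{(T_\theta v(x))^2}{\|T_\theta v\|_n^2+\lambda\|v\|^2}.$$

Restrict the supremum to $V_a$ and apply Lemma A.4. This yields

$$s_{\hat\theta}\ge(1-o(1))\,s_a^\circ-2\sigma d_{\hat\theta}/\sqrt{n\lambda},$$

so $\|(s_a^\circ-s_{\hat\theta})_+\|_\mu=o_P(\sqrt\lambda)$. When $B_n\to0$, Lemma A.8 applies with $\pi$ a point mass at $a$. Proposition A.7 then gives calibration in all the stated cases.

*Step 4: normality.* Let $A'$ be the analogue of $A_{\hat\theta}$ with $T_{\hat\theta}$ restricted to $V_a$. The matrix $A_{\hat\theta}-A'$ has rank at most $3m|E|$. By (9), the quadratic forms of $(I-A')^{-1}$ and $(I-A_a^\circ)^{-1}$ agree within a factor $1+Ck^{-\kappa}$. Hence $\|A'-A_a^\circ\|_{\rm op}\le Ck^{-\kappa}$.

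The difference $A_{\hat\theta}-A_a^\circ$ has operator norm at most one and trace norm at most $Kk$. Therefore

$$\sum_i\Big(\sqrt{(A^2_{\hat\theta})_{ii}}-\sqrt{((A_a^\circ)^2)_{ii}}\Big)^2\le\|A_{\hat\theta}-A_a^\circ\|_F^2\le Cm+Kk^{1-\kappa}=o(k).\tag{23}$$

For each fixed $a\in\mathcal A^*$, the number $v_{a,i}=\sigma\sqrt{((A_a^\circ)^2)_{ii}}$ is the exact standard deviation of $N_a(X_i)$. For $t\in(0,1)$, let $G_t$ be the spectral part of $A_a^\circ$ with eigenvalues below $t$. Then

$$(A_a^\circ)^2\succeq t(A_a^\circ-G_t),\qquad\operatorname{tr}G_t\le C\sqrt t\,k,$$

where the trace bound is (14) with a fixed constant, since $\|a\|\le R$.

Recall that $s_a^\circ(X_i)^2=\sigma^2(A_a^\circ)_{ii}$. Given $\varepsilon>0$, (16) and Markov's inequality therefore provide $t'>0$ such that $v_{a,i}\ge t'\sqrt\lambda$ at all but $\varepsilon n$ of the design points in $S$. This holds for every $a\in\mathcal A^*$, with probability tending to one.

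Let $g$ be bounded and Lipschitz, and consider $n^{-1}\sum g(N_a(X_i)/v_{a,i})$, summed over the remaining design points in $S_n$. The index set does not depend on the noise, and each ratio is standard normal. The sum is $C/\sqrt k$-Lipschitz in $\epsilon$. As in Lemma A.8, it is within $o_P(1)$ of its mean, uniformly over $\mathcal A^*$.

When $B_n\to0$, (22) and (23) let us replace these ratios by the studentized errors of $\eta_{\hat\theta}$. Bound the indicator in (4) above and below by Lipschitz functions, and let $\varepsilon\downarrow0$. This proves (4). ∎
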